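# Overlap Sketching: Tight Bit Bounds for Inner Products and Set Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sparse vectors often share only a small part of their supports. Coordinated sampling exploits this. If the common coordinates carry at most a fraction $\gamma$ of the energy of each unit vector, then $O(\gamma/\sigma^2)$ samples estimate the inner product to within $\sigma$. The number of *bits* needed has remained undetermined, even for binary vectors. We show that the optimal sketch length, uniformly over the dimension, is

$$
\Theta\!\left(\frac1{\sigma^2}\min\Big\{1,\ \gamma\ln\frac1\gamma+\gamma\ln\ln\frac\gamma\sigma\Big\}\right).
$$

The iterated logarithm is the cost of having coordinates of different magnitudes. For sets and histograms it disappears, and we obtain the exact leading constant: mean squared error $\sigma^2$ takes $(1+o(1))\gamma\log_2(1/\gamma)/\sigma^2$ bits. We also determine, up to universal constants, the length of a histogram sketch that must support any given family of similarity thresholds. All lower bounds hold even when one of the two vectors is left uncompressed.

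## 1 Introduction

Documents, genomes and database columns are routinely represented as sparse vectors of very high dimension. Nearest-neighbor search, clustering and kernel methods access these vectors through inner products. It is therefore common to replace each vector by a short sketch, computed without looking at the others, and to estimate inner products from the sketches.

Signs of random projections achieve error $\sigma$ with $O(1/\sigma^2)$ bits [6]. When the supports overlap little, weighted MinHash and coordinated sampling need only $O(\gamma/\sigma^2)$ samples, where $\gamma$ bounds the energy on the common support [4, 9]. However, a sample consists of an identifier and a numerical value, whereas a sign is one bit. The corresponding lower bound is $\Omega(\gamma/\sigma^2)$ bits [18], which does not say whether the extra cost can be avoided. This leads to the question we address: *how many bits does a vector need when its inner products are carried by a small overlap?*

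Our **contributions** are as follows.

- We determine the optimal length for real vectors up to universal constants. Both the upper and the lower bound improve on previous work. A sample must cost about $\ln(1/\gamma)+\ln\ln(\gamma/\sigma)$ bits, until random projections become cheaper.

- For sets and histograms we find the optimal length with its leading constant. It is half the length used by $b$-bit MinHash with the standard estimator and the best $b$.

- We characterize the cost of supporting many similarity thresholds with one sketch. The thresholds fall into bands. Within a band the largest cost counts, and across bands the costs add.

- The lower bounds follow from one inequality, which relates the variance of an arbitrary estimator to the information that the sketch holds about single coordinates.

## 2 Related Work

MinHash is due to Broder [5], and Li and König [15] shortened each hash to $b$ bits. Pagh, Stöckel and Woodruff [18] asked how many bits a summary needs for estimating set intersections. Their work is the closest to ours, and their lower bound reads $\Omega(\gamma/\sigma^2)$ in our notation. It matches $b$-bit MinHash when $\gamma$ is a constant and leaves a factor $\ln(1/\gamma)$ when $\gamma$ is small. That factor was known to be necessary at constant relative error, by the one-way complexity of sparse disjointness [10]. We show that it persists at every finer accuracy.

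For weighted data, coordinated samples have long been used to estimate distances [8]. The overlap-dependent guarantee for inner products is due to Bessa et al. [4] and Daliri et al. [9], who count stored samples. Without an overlap assumption, $\Theta(1/\sigma^2)$ bits are optimal [6, 21]. Other norms are studied in [1].

For highly similar sets, parity sketches are efficient [13, 16]. Lower bounds that accumulate over distance scales appear in [12]. The high-similarity half of our Theorem 2 extends this phenomenon to arbitrary accuracy requirements.

Our lower bounds are related to work on Fisher information under communication constraints [3], distributed correlation estimation [11], and the Fisher–Shannon tradeoff for cardinality sketches [19]. Lemma 1 is a form of the area theorem of coding theory [2]. Comparing noise with erasures is a known technique [20], and we use the standard biased Fourier expansion [17]. Our main algorithm combines coordinated sampling with the random signs and buckets of CountSketch [7].

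## 3 Comparing Data Using Sketches

A *$B$-bit sketch* consists of a randomized encoder from $\mathbb R^N$ to $\{0,1\}^B$ and a decoder that receives two encodings. All parties share a random string, which is not charged, and each encoder may also use private coins. Each optimal length below is the least $B$ that suffices for every $N$.

**Inner products.** For unit vectors $x,q$, let $O=\operatorname{supp}x\cap\operatorname{supp}q$. Their *overlap* is

$$
\max\{\|x_O\|_2^2,\ \|q_O\|_2^2\}.
$$

Let $B_{\rm ip}(\gamma,\sigma)$ be the optimal length for estimating $\langle x,q\rangle$ to within $\sigma$, with probability at least $0.9$, for every pair of overlap at most $\gamma$. Since $\|x-q\|_2^2=2-2\langle x,q\rangle$, this is also the problem of estimating squared Euclidean distance.

**Histograms.** For probability vectors $x,q$, let

$$
\operatorname{sim}(x,q)=\sum_i\min(x_i,q_i).
$$

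A set is represented by its uniform distribution. For two sets of equal size, the similarity equals both the inner product and the overlap of their normalized indicator vectors. Let $B_{\rm hist}(\gamma,\sigma)$ be the optimal length for estimating the similarity with mean squared error at most $\sigma^2$ whenever it is at most $\gamma$.

**Threshold search.** A *test* is a pair $(\theta,\sigma)$ with $0<\sigma\le\frac12\min(\theta,1-\theta)$. The decoder must distinguish $\operatorname{sim}\le\theta$ from $\operatorname{sim}\ge\theta+\sigma$ with probability at least $0.9$. For a finite nonempty family $\mathcal T$ of tests, let $B(\mathcal T)$ be the optimal length of one sketch that supports each of them.

## 4 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Mutual information $\mathrm I(\cdot\,;\cdot)$ is measured in nats. For $r\ge0$, put $D(r)=r\ln r-r+1$. We use

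$$
3(r-1)^2\le 2(r+2)D(r),\qquad D(r)\ge r(\ln r-1). \tag{1}
$$

The second inequality is immediate. In the first, the right side minus the left vanishes at $r=1$ together with its derivative, and its second derivative is $4D(r)/r\ge0$.

We also use the Campbell and Mecke formulas [14]. For a Poisson process of intensity $\nu$, the sum $\sum_\pi F(\pi)$ has mean $\int F\,d\nu$ and variance $\int F^2d\nu$. Moreover, $\mathbb E\sum_{\pi\ne\pi'}F(\pi,\pi')=\iint F\,d\nu\,d\nu$ for $F\ge0$.

## 5 Motivation

The following informal calculation explains the form of the answer. Suppose each vector keeps $k$ coordinated samples and replaces their identifiers by $b$-bit tags. True matches contribute variance about $\gamma/k$. Accidental matches contribute about $2^{-b}/k$. Balancing the two gives $b\approx\log_2(1/\gamma)$.

For weighted vectors, a large entry of $x$ may meet a small entry of $q$. Such a match is rarely sampled and must receive a large weight. About $\log_2(\gamma/\sigma)$ dyadic ratios of magnitudes can affect the answer, and each of them produces the same amount of accidental noise. The tags must therefore grow by another $\log_2\log_2(\gamma/\sigma)$ bits.

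This calculation concerns one algorithm. A general sketch need not contain samples, and its decoder may be biased and nonlinear. The next section shows how to analyze such a decoder one coordinate at a time.

## 6 A Reduction to Single Coordinates

Let $X_1,\dots,X_N$ be independent labels in $\{0,\dots,K\}$ with $\Pr(X_i=c)=\lambda_c>0$. They determine the vector $x$. Fix $\beta>0$ and parameters $\theta_1,\dots,\theta_K\ge0$. Set $\theta_0=0$ and

$$
p_c=\beta+\theta_c-\sum_{d=1}^K\lambda_d\theta_d,\qquad 0\le c\le K. \tag{2}
$$

Assume that all $p_c$ lie in $(0,1)$. Given $X$, draw independent bits $Y_i$ with means $p_{X_i}$. They determine the vector $q$.

Let $M$ consist of the sketch of $x$ together with all coins used by the encoders and the decoder. Every output of the decoder is a function of $(M,Y)$, even if it receives $q$ uncompressed. The law of $(X,M)$ does not depend on $\theta$.

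For $t\in(0,1)$, choose a uniform index $i$, and put each $j\ne i$ in a set $S$ independently with probability $t$. Define the *view*

$$
Z_t=(i,S,X_S,M).
$$

Write $\mathbb E_c$ for expectation conditional on $X_i=c$. Let $r_c=r_c(Z_t)$ be the density of the conditional law of $Z_t$ with respect to its unconditional law. Thus $\mathbb E_c\varphi=\mathbb E[r_c\varphi]$ for functions $\varphi$ of the view. Put

$$
J(t)=N\sum_{c=1}^K\lambda_c\,\mathbb E D(r_c).
$$

**Lemma 1 (Information budget).** $\displaystyle\int_0^1J(t)\,dt\le B\ln2$.

*Proof.* Adding the nonnegative term $c=0$ to $J(t)$ gives $N\,\mathrm I(X_i;Z_t)$. Assign independent uniform times $T_j\in(0,1)$ to the coordinates, and apply the chain rule in increasing order of time. Given $T_i=t$, the predecessors of $i$ have the law of $S$. Since the labels are independent,

$$
\mathrm I(X;M)=\int_0^1N\,\mathrm I(X_i;Z_t)\,dt.
$$

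The coins are independent of $X$ and the sketch has $B$ bits, so $\mathrm I(X;M)\le B\ln2$. ∎

**Lemma 2 (Sensitivity and variance).** *Let $G(M,Y)$ be bounded, let $p_*=\max_cp_c$, and let $2p_*/(1+p_*)\le t<1$. There is a function $\varphi$ of $Z_t$ such that*

$$
\frac{\partial}{\partial\theta_c}\mathbb E_\theta G=N\lambda_c\,\mathbb E[(r_c-1)\varphi]\qquad(1\le c\le K), \tag{3}
$$

$$
N\sum_{c=0}^K\lambda_c\,p_c(1-p_c)\,\mathbb E_c\varphi^2\le\operatorname{Var}_\theta G. \tag{4}
$$

*Proof.* We generate $Y$ in two steps. First draw independent bits $\eta_j$ of mean $t$. If $\eta_j=0$, draw $Y_j$ with mean $p_0$. If $\eta_j=1$, draw it with mean $p_0+(p_{X_j}-p_0)/t$. This is a probability because $p_0\le p_{X_j}\le t$. Given $(X,M)$, the pairs $(\eta_j,Y_j)$ are independent and $Y_j$ has mean $p_{X_j}$, as required.

Let $\nabla_iG$ be the value of $G$ at $Y_i=1$ minus its value at $Y_i=0$, and define

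$$
\varphi_i=\mathbb E[\nabla_iG\mid X,M,(\eta_j)_{j\ne i}].
$$

Put $S=\{j\ne i:\eta_j=1\}$. The conditional law of $(Y_j)_{j\ne i}$ depends on $X$ only through $X_S$. Hence $\varphi_i$ is a function of $(i,S,X_S,M)$, and we call this function $\varphi$.

The expectation $\mathbb E[G\mid X,M]$ is affine in each mean $p_{X_i}$, with slope $\mathbb E[\nabla_iG\mid X,M]$. By (2), $\partial p_{X_i}/\partial\theta_c=\mathbf 1\{X_i=c\}-\lambda_c$. Therefore

$$
\frac{\partial}{\partial\theta_c}\mathbb E_\theta G=\sum_i\mathbb E\big[(\mathbf 1\{X_i=c\}-\lambda_c)\varphi_i\big],
$$

which is (3).

For (4), condition on $(X,M)$. Put $w_j=p_{X_j}(1-p_{X_j})$ and $\chi_j=(Y_j-p_{X_j})/\sqrt{w_j}$. Expand $G=\sum_{T\subseteq[N]}\widehat G(T)\prod_{j\in T}\chi_j$ in this orthonormal basis.

The variables $\zeta_j=\mathbb E[\chi_j\mid\eta_j]$ are independent and centered. With $p=p_{X_j}$, the assumption on $t$ gives

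$$
\mathbb E\zeta_j^2=\frac{(1-t)(p-p_0)^2}{t\,p(1-p)}\le\frac{(1-t)p}{t(1-p)}\le\frac12.
$$

Also,

$$
\sqrt{w_i}\,\varphi_i=\sum_{T\ni i}\widehat G(T)\prod_{j\in T\setminus\{i\}}\zeta_j.
$$

The terms of this sum are orthogonal, so

$$
\sum_iw_i\,\mathbb E[\varphi_i^2\mid X,M]\le\sum_{T\ne\emptyset}|T|\,2^{1-|T|}\,\widehat G(T)^2\le\operatorname{Var}(G\mid X,M).
$$

Averaging over $(X,M)$ proves (4). ∎

The *set model* is the case $K=1$ and $\lambda_1=\beta=\lambda<1/2$, with a single parameter $\theta\in(0,1)$. Here $p_0=\lambda(1-\theta)$ and $p_1=\lambda+\theta(1-\lambda)$. The vectors $x$ and $q$ are the uniform distributions on $\{i:X_i=1\}$ and $\{i:Y_i=1\}$, defined arbitrarily if a set is empty. As $N\to\infty$, their similarity tends to $p_1$ in probability, uniformly in $\theta$. Write $r=r_1$ and

$$
\Delta_\theta(t)=N\lambda\,\mathbb E\frac{(r-1)^2}{1+\theta r}.
$$

**Corollary 1.** *In the set model, for bounded $G$ and $2p_1/(1+p_1)\le t<1$,*

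$$
(1-2\lambda)(1-\theta)\Big(\frac{d}{d\theta}\mathbb E_\theta G\Big)^2\le\Delta_\theta(t)\operatorname{Var}_\theta G. \tag{5}
$$

*Proof.* We have $p_0(1-p_0)\ge\lambda(1-\theta)(1-2\lambda)$ and

$$
p_1(1-p_1)-p_0(1-p_0)=\theta(1-\theta)(1-2\lambda).
$$

The left side of (4) is therefore at least $N\lambda(1-\theta)(1-2\lambda)\,\mathbb E[(1+\theta r)\varphi^2]$. Apply Cauchy–Schwarz to (3) with weight $1+\theta r$. ∎

## 7 Optimal Sketch Lengths

We now state the main results. The sketches that attain them are given in Section 8.

**Theorem 1 (Inner products).** *For $0<\gamma\le1$ and $0<\sigma\le\gamma/512$,*

$$
B_{\rm ip}(\gamma,\sigma)\asymp\frac1{\sigma^2}\min\Big\{1,\ \gamma\ln\frac1\gamma+\gamma\ln\ln\frac\gamma\sigma\Big\}.
$$

*The lower bound holds even if $x$ is nonnegative and $q$ is a normalized binary vector known to the decoder.*

*Proof.* See Section 8.1 and Appendix A.2. ∎

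For the second result, define the *cost* of a test and the *bands* of thresholds by

$$
\operatorname{cost}(\theta,\sigma)=\frac{\theta(1-\theta)\ln(1/\theta)}{\sigma^2},\qquad
\mathcal B_j=\{\theta:2^j\le\log_2(1/\theta)<2^{j+1}\},\quad j\in\mathbb Z.
$$

**Theorem 2 (Families of thresholds).** *For every finite nonempty family $\mathcal T$ of tests,*

$$
B(\mathcal T)\asymp\sum_{j\in\mathbb Z}\max\{\operatorname{cost}(\theta,\sigma):(\theta,\sigma)\in\mathcal T,\ \theta\in\mathcal B_j\},
$$

*where an empty maximum is zero.*

*Proof.* See Section 8.2 and Appendix A.3. ∎

**Theorem 3 (Leading constant).** *As $\gamma\to0$ and $\sigma/\gamma\to0$,*

$$
B_{\rm hist}(\gamma,\sigma)=(1+o(1))\,\frac{\gamma\log_2(1/\gamma)}{\sigma^2}.
$$

*The lower bound holds already for sets.*

*Proof.* See Section 8.2 and Appendix A.4. ∎

**Remark 1 (Weights are costly).** For sets of equal size, small overlap reduces the length by a factor of order $\gamma\ln(1/\gamma)$ at every fine accuracy. For real vectors, the saving is at most a constant factor once $\ln\ln(\gamma/\sigma)\ge1/\gamma$. A count of samples cannot detect this effect.

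**Remark 2 (No sketch is optimal at all low thresholds).** Let $B_0$ be large. For each $j\ge0$ with $\theta_j=2^{-2^j}\ge B_0^{-1/2}$, take the test with $\sigma_j^2=\theta_j\ln(1/\theta_j)/B_0$. Each test alone takes $\Theta(B_0)$ bits. By Theorem 2, together they take $\Theta(B_0\ln\ln B_0)$ bits.

**Remark 3 ($b$-bit MinHash).** Two sets of equal size and similarity $\gamma$ have Jaccard index $\rho=\gamma/(2-\gamma)$. With $k$ hashes of $b$ bits, the standard estimate of $\rho$ has variance

$$
\frac{1-\rho}{k}\Big(\rho+\frac1{2^b-1}\Big).
$$

Converting to $\gamma=2\rho/(1+\rho)$ and optimizing $b$ gives $(2+o(1))\gamma\log_2(1/\gamma)/\sigma^2$ bits for asymptotic variance $\sigma^2$. This is twice the optimum.

## 8 Algorithms for Optimal Estimation

Both sampling sketches use a shared unit-rate Poisson process of points $\pi=(i,u)$ on $[N]\times(0,\infty)$. Each point carries a shared random sign $s_\pi$ and a shared uniform *bucket* $h_\pi\in[k]\times\{0,1\}^b$. We call the two parts of a bucket its *cell* and its *tag*.

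A list of points is stored cell by cell. Each point is preceded by a flag bit $1$, and each cell ends with a flag bit $0$. Thus cells cost $k$ bits in total, and only tags are written explicitly.

### 8.1 Real vectors

> **Leveled sampling algorithm**
>
> **Parameters:** positive integers $k,b,W$.
>
> **Encoding a unit vector $x$:**
>
> 1. For each point $\pi=(i,u)$, use fresh private coins to round $|x_i|$ to one of the two adjacent powers of two, without bias. Call the result $\tilde x_\pi$. Zero is rounded to zero.
> 2. Keep $\pi$ if $u\le k\tilde x_\pi^2$.
> 3. For each kept point, store its bucket, the sign $\varsigma_\pi=s_\pi\operatorname{sgn}x_i$, and the level $\ell_\pi=\lfloor\log_4(k\tilde x_\pi^2/u)\rfloor$ in unary.
>
> **Decoding:** with primes denoting the sketch of $q$, return
> $$g=\frac1k\sum_{\pi,\pi'}\mathbf 1\{h_\pi=h_{\pi'}\}\ \varsigma_\pi\varsigma'_{\pi'}\ 2^{|\ell_\pi-\ell'_{\pi'}|}\ \mathbf 1\{|\ell_\pi-\ell'_{\pi'}|\le W\}.$$

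Only the finitely many points with $u\le4kx_i^2$ need to be examined.

**Lemma 3.** *If the overlap of $x$ and $q$ is at most $\gamma$, then*

$$
\mathbb E(g-\langle x,q\rangle)^2\le16\gamma^24^{-W}+\frac{4\gamma}k+\frac{5(2W+1)}{k2^b}.
$$

*Proof.* Let $\tilde x_i,\tilde q_i$ denote independent roundings at coordinate $i$. Since $\tilde x_i\le2|x_i|$, we have $\mathbb E\tilde x_i^2\le2x_i^2$, and likewise for $q$. Hence

$$
\sum_{i\in O}\mathbb E\max(\tilde x_i^2,\tilde q_i^2)\le4\gamma. \tag{6}
$$

First consider the terms with $\pi=\pi'$. A point is kept by both encoders when $u\le k\min(\tilde x_i^2,\tilde q_i^2)$. Because the roundings are powers of two, its two levels satisfy

$$
2^{|\ell-\ell'|}=\frac{\max(\tilde x_i,\tilde q_i)}{\min(\tilde x_i,\tilde q_i)}.
$$

By Campbell's formula, these terms have total mean

$$
\sum_{i\in O}\operatorname{sgn}(x_iq_i)\,\mathbb E\big[\tilde x_i\tilde q_i\,\mathbf 1\{2^{-W}\le\tilde x_i/\tilde q_i\le2^W\}\big].
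$$

Without the indicator, this sum is $\langle x,q\rangle$. When the indicator vanishes, $\tilde x_i\tilde q_i\le2^{-W}\max(\tilde x_i^2,\tilde q_i^2)$. So the bias is at most $4\gamma2^{-W}$ by (6). Campbell's formula and (6) also bound the variance of these terms by $4\gamma/k$.

The remaining terms have the form $\sum_{\pi\ne\pi'}c_{\pi\pi'}s_\pi s_{\pi'}$. Condition on everything except the shared signs. This sum is then centered, with second moment at most $2\sum c_{\pi\pi'}^2$, while the terms with $\pi=\pi'$ are fixed.

Each encoder keeps a Poisson number of points, with mean at most $2k$. Their levels are independent with $\Pr(\ell=j)=\frac34 4^{-j}$. Two independent levels have difference $d\in\mathbb Z$ with probability $\frac35 4^{-|d|}$. Mecke's formula therefore bounds the second moment of the remaining terms by

$$
2\cdot\frac{(2k)^2}{k2^b}\cdot\frac1{k^2}\cdot\frac35(2W+1)\le\frac{5(2W+1)}{k2^b}.\qquad∎
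$$

**Upper bound in Theorem 1.** Choose

$$
k=\Big\lceil\frac{288\gamma}{\sigma^2}\Big\rceil,\qquad
W=\Big\lceil\log_2\frac{32\gamma}\sigma\Big\rceil,\qquad
b=\Big\lceil\log_2\frac{2W+1}\gamma\Big\rceil.
$$

Lemma 3 gives mean squared error at most $3\sigma^2/64$.

A kept point costs $b+3+\ell$ bits. The total of these costs has mean at most $2k(b+4)$ and variance at most $2k(b+4)^2$. It exceeds $4k(b+4)$ with probability at most $1/(2k)$, in which case the encoder stores an empty list. The estimate therefore fails with probability at most $3/64+1/k<0.1$. The length is

$$
O(kb)=O\!\Big(\frac\gamma{\sigma^2}\Big(\ln\frac1\gamma+\ln\ln\frac\gamma\sigma\Big)\Big).
$$

The other term of the minimum is attained by $\lceil25/\sigma^2\rceil$ signs of Gaussian projections [6]. Two such signs differ with probability $\arccos\langle x,q\rangle/\pi$. If $F$ is the fraction that differ, then $\cos(\pi F)$ has mean squared error at most $\pi^2\sigma^2/100<0.1\sigma^2$. ∎

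### 8.2 Histograms

For a probability vector $x$, keep the point $(i,u)$ if $u\le kx_i$, and store its bucket and its sign $s_\pi$. The number $L$ of kept points is Poisson with mean $k$, and the length is $k+(b+2)L$. The decoder returns

$$
g=\frac1k\sum_{\pi,\pi'}\mathbf 1\{h_\pi=h_{\pi'}\}\,s_\pi s_{\pi'}.
$$

The number of common points is Poisson with mean $k\operatorname{sim}(x,q)$. Treating the other pairs as in Lemma 3 gives

$$
\mathbb Eg=\operatorname{sim}(x,q),\qquad\operatorname{Var}g\le\frac{\operatorname{sim}(x,q)+2^{1-b}}k. \tag{7}
$$

**Upper bound in Theorem 2.** We concatenate one sketch for each band that contains a test.

For $j\ge0$, use (7) with $b=2^{j+1}$ and $k=\lceil300\max\theta/\sigma^2\rceil$, where the maximum is over the tests in the band. Then $2^{-b}\le\theta$ for all of them. To perform the test $(\theta,\sigma)$, compare $g$ with $\theta+\sigma/2$.

If $\operatorname{sim}\le\theta$, Chebyshev's inequality bounds the error probability by $12\theta/(k\sigma^2)$. If $\operatorname{sim}=\theta+d$ with $d\ge\sigma$, the bound is

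$$
\frac{4(3\theta+d)}{kd^2}\le\frac{14\theta}{k\sigma^2}.
$$

Discarding lists with $L>2k$ adds at most $2/k$, so the total is below $0.1$. The length is $O(k2^j)$, which is within a constant of the largest cost in the band.

For $j<0$, every threshold in the band satisfies $2^{j-1}\le1-\theta\le2^{j+1}$. We use parities, as in [13, 16]. Each bit is the parity of the number of points with $u\le2^{-j}x_i$ in a fresh shared Poisson process. The bits of $x$ and $q$ differ with probability

$$
\tfrac12\Big(1-\exp\big(-4\cdot2^{-j}(1-\operatorname{sim}(x,q))\big)\Big).
$$

This is decreasing in the similarity, and it drops by at least $2e^{-8}2^{-j}\sigma$ between $\theta$ and $\theta+\sigma$. By Chebyshev's inequality, $O(\max 4^j/\sigma^2)$ bits support every test in the band. This is again within a constant of the largest cost. ∎

**Upper bound in Theorem 3.** Take $b=\lceil\log_2(1/\gamma)+\log_2\log_2(1/\gamma)\rceil$. For similarity at most $\gamma$, the variance in (7) is at most $(1+o(1))\gamma/k$.

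Replace the list by an empty one if $L>(1+\gamma^{1/4})k$. This has probability at most $1/(k\sqrt\gamma)$ for each vector. The output is then zero, so the mean squared error increases by at most $2\gamma^{3/2}/k$. Hence $k=(1+o(1))\gamma/\sigma^2$ suffices, and the length is $(1+o(1))k\log_2(1/\gamma)$. ∎

## 9 Conclusion

We have determined the number of bits needed to estimate inner products under an overlap bound. The better of leveled sampling and random projections is optimal up to a constant factor, and leaving one vector uncompressed does not change this. For histograms we have obtained the leading constant at low similarity and the cost of any family of thresholds.

Our results concern sketch length with free shared randomness. The leading constant for real vectors and implementations with short random seeds remain open.

## Appendix

### A.1 A scalar inequality

**Lemma 4.** *Let $K\ge1$ and $0<\gamma\le1$. Put $\Lambda=\ln(4K/\gamma)$, $z_0=12/\gamma$ and $A=\max\{19,\,4z_0/\Lambda\}$. For all $r,z\ge0$,*

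$$
|r-1|\,z\le A\,D(r)+\frac{z^2}{12}\Big(\gamma r+1+K\frac z{z_0}\mathbf 1\{z\le z_0\}\Big). \tag{A-1}
$$

*Proof.* If $r\le e^2$, then (1) gives

$$
|r-1|z\le\frac{z^2}{12}+3(r-1)^2\le\frac{z^2}{12}+19D(r).
$$

Now let $r>e^2$. By (1), $D(r)\ge\frac12r\ln r\ge r$. It suffices to bound $rz$, and there are four cases.

- If $z\ge z_0$, then $rz\le\gamma rz^2/12$.
- If $z\le A$, then $rz\le AD(r)$.
- If $A<z<z_0$ and $r\le Kz^2/(12z_0)$, then $rz$ is at most the last term of (A-1).
- Otherwise $z<z_0$ and
$$
r>\frac{KA^2}{12z_0}\ge\frac{16K}{\gamma\Lambda^2}=\frac{e^\Lambda}{(\Lambda/2)^2}\ge e^{\Lambda/2},
$$
where we used $y^2\le e^y$ for $y\ge0$. Hence $AD(r)\ge(4z_0/\Lambda)(r\Lambda/4)\ge rz$. ∎

### A.2 Proof of the lower bound in Theorem 1

**The instance.** Use the model of Section 6 with

$$
K=\Big\lfloor\log_4\frac\gamma{128\sigma}\Big\rfloor\ge1,\qquad\beta=\frac{\sigma4^{-K}}{40},\qquad\lambda_c=4^c\beta\quad(1\le c\le K).
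$$

These probabilities sum to at most $\sigma/10$, and $\lambda_0$ is the remainder. Let $\theta$ range over the box

$$
\mathcal Q=\prod_{c=1}^K[\tau_c,2\tau_c],\qquad\tau_c=\frac{\gamma4^{-c}}{4K}.
$$

On $\mathcal Q$ we have $\sum_c4^c\theta_c\le\gamma/2$. Hence $\beta/2\le p_0\le\beta$ and $p_c=p_0+\theta_c\le1/7$. Lemma 2 therefore applies for every $t\in[1/4,1)$.

Let $x$ be the unit vector proportional to $(2^{-X_i}\mathbf 1\{X_i\ne0\})_i$, and let $q$ be the unit vector proportional to $Y$. If either is undefined, choose it arbitrarily. As $N\to\infty$, the following limits hold in probability, uniformly on $\mathcal Q$:

$$
\|x_O\|_2^2\to\frac1K\sum_{c=1}^Kp_c,\qquad
\|q_O\|_2^2\to\sum_{c=1}^K4^cp_c,\qquad
\langle x,q\rangle\to\frac1{\sqrt K}\sum_{c=1}^K2^cp_c.
$$

The first two limits are at most $\gamma/2+\sigma/10<\gamma$. The third is within $\sigma/40$ of

$$
\mu(\theta)=\sum_{c=1}^Ka_c\theta_c,\qquad a_c=\frac{2^c}{\sqrt K}.
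$$

Consequently, for large $N$, the output $g$ of any valid decoder satisfies

$$
\Pr\nolimits_\theta\big(|g-\mu(\theta)|\le1.1\sigma\big)\ge0.89\qquad\text{for all }\theta\in\mathcal Q. \tag{A-2}
$$

**Sensitivity to every class.** Define the bounded functions

$$
G_\theta=2\sigma\sin\frac{g-\mu(\theta)}{2\sigma},\qquad s(\theta)=\mathbb E_\theta G_\theta.
$$

Fix $t\in[1/4,1)$. At each $\theta$, apply Lemma 2 to the fixed function $G_\theta$, and call the result $\varphi_\theta$. The product rule and (3) give

$$
N\lambda_c\,\mathbb E[(r_c-1)\varphi_\theta]=\frac{\partial s}{\partial\theta_c}+a_c\,\mathbb E_\theta\cos\frac{g-\mu(\theta)}{2\sigma}. \tag{A-3}
$$

By (A-2), the expected cosine is at least $0.89\cos(0.55)-0.11>0.64$.

Since $|s|\le2\sigma$, the average of $\partial s/\partial\theta_c$ over $\mathcal Q$ is at least $-4\sigma/\tau_c$. Using $K^{3/2}\le2^K$, we have

$$
a_c\tau_c=\frac{\gamma2^{-c}}{4K^{3/2}}\ge\frac{\gamma4^{-K}}4\ge32\sigma.
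$$

Thus $4\sigma/\tau_c\le a_c/8$, and the average of (A-3) over $\mathcal Q$ is at least $a_c/2$.

From now on, expectations also average over a uniform $\theta\in\mathcal Q$ independent of $(X,Z_t)$. The ratios $r_c$ do not depend on $\theta$. Put $n=\beta N$ and $\psi=n\sqrt K\,\varphi_\theta$. We have shown that

$$
\mathbb E[(r_c-1)\psi]\ge2^{-c-1}\qquad(1\le c\le K). \tag{A-4}
$$

**Variance.** We have $\operatorname{Var}_\theta G_\theta\le4\sigma^2$ and $p_c(1-p_c)\ge\frac67(\beta/2+\tau_c)$, where $\tau_0=0$. Averaging (4) over $\mathcal Q$ gives

$$
\frac12\mathbb E\psi^2+\frac\gamma{4K}\sum_{c=1}^K\mathbb E[r_c\psi^2]\le\frac{14}3\sigma^2nK.
$$

With $v=19\sigma^2nK$, it follows that

$$
K\,\mathbb E\psi^2+\gamma\sum_{c=1}^K\mathbb E[r_c\psi^2]\le Kv. \tag{A-5}
$$

**Information.** Apply (A-1) with $r=r_c$ and $z=z_c=2^{-c}|\psi|/v$, for $1\le c\le K$. The same function $\psi$ serves every class, so the $z_c$ form a geometric progression. Hence, pointwise,

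$$
\sum_{c=1}^K\frac{z_c}{z_0}\mathbf 1\{z_c\le z_0\}\le2.
$$

Multiply (A-1) by $4^c$, sum over $c$, and take expectations. By (A-4) and (A-5),

$$
\frac K{2v}\le\frac{A\,J(t)}n+\frac1{12v^2}\Big(\gamma\sum_{c=1}^K\mathbb E[r_c\psi^2]+3K\,\mathbb E\psi^2\Big)\le\frac{A\,J(t)}n+\frac K{4v}.
$$

Therefore $J(t)\ge1/(76A\sigma^2)$ for every $t\in[1/4,1)$. Lemma 1 now yields

$$
B\ln2\ge\frac1{102\,\sigma^2}\min\Big\{\frac1{19},\ \frac\gamma{48}\ln\frac{4K}\gamma\Big\}.
$$

Since $\gamma/\sigma\ge512$, we have $\ln(4K)\asymp\ln\ln(\gamma/\sigma)$. This is the claimed bound. ∎

### A.3 Proof of the lower bound in Theorem 2

From each band that contains a test, choose a test $(\theta_j,\sigma_j)$ of largest cost. Use the set model with $\lambda=\min_j\sigma_j/8\le1/32$ and $N$ large. The law of $(X,M)$, and hence $r$, is the same for all tests.

**One test.** Let $G_j$ indicate that the decoder of test $j$ reports high similarity. Since the similarity tends to $p_1\in[\theta,\theta+\lambda]$, for large $N$ we have

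$$
\mathbb E_{\theta_j-\sigma_j/4}\,G_j\le0.15,\qquad\mathbb E_{\theta_j+5\sigma_j/4}\,G_j\ge0.85.
$$

By the mean value theorem, $\frac d{d\theta}\mathbb E_\theta G_j\ge0.46/\sigma_j$ at some $\theta$ between these two parameters.

This $\theta$ satisfies $\theta\ge\theta_j/2$, so $\Delta_\theta\le2\Delta_{\theta_j}$. It also satisfies $1-\theta\ge\frac38(1-\theta_j)$, so

$$
1-\frac{2p_1}{1+p_1}\ge\frac{(1-\lambda)(1-\theta)}2\ge\frac{1-\theta_j}6.
$$

Since $\operatorname{Var}G_j\le1/4$, inequality (5) gives

$$
\Delta_{\theta_j}(t)\gtrsim\frac{1-\theta_j}{\sigma_j^2}\qquad\text{whenever }0<1-t\le\frac{1-\theta_j}6. \tag{A-6}
$$

**Bands with $j<0$.** Here $\theta_j>1/2$, so (1) gives $\Delta_{\theta_j}(t)\le\frac43J(t)$. Integrate (A-6) over the interval

$$
\frac{1-\theta_j}{12}\le1-t\le\frac{1-\theta_j}6.
$$

Because $1-\theta_j\asymp2^j$, each $t$ belongs to a bounded number of these intervals. Lemma 1 gives

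$$
\sum_{j<0}\operatorname{cost}(\theta_j,\sigma_j)\asymp\sum_{j<0}\frac{(1-\theta_j)^2}{\sigma_j^2}\lesssim B.
$$

**Bands with $j\ge0$.** Here $\theta_j\le2^{-2^j}\le1/2$, so (A-6) holds for all these bands when $t\ge11/12$. For every $r\ge0$,

$$
\sum_{j\ge0}\frac{\theta_j\ln(1/\theta_j)}{1+\theta_jr}\lesssim\sum_{j\ge0}2^j\min\{2^{-2^j},1/r\}\lesssim\frac{\ln(2+r)}{2+r}. \tag{A-7}
$$

To see the last step, note that the series is bounded for $r\le2$. For $r>2$, split it at $2^j=\log_2r$. The first part is at most $2\log_2r/r$. The second is at most a constant times its first term, which is $O(\ln r/r)$.

Next,

$$
(r-1)^2\,\frac{\ln(2+r)}{2+r}\lesssim D(r),
$$

by the first inequality in (1) for $r\le e^2$ and by the second for $r>e^2$. Combining this with (A-6) and (A-7), for $t\in[11/12,1)$ we obtain

$$
\sum_{j\ge0}\operatorname{cost}(\theta_j,\sigma_j)\lesssim\sum_{j\ge0}\theta_j\ln(1/\theta_j)\,\Delta_{\theta_j}(t)\lesssim J(t).
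$$

Integrating and applying Lemma 1 bounds this sum by $O(B)$ as well. ∎

### A.4 Proof of the lower bound in Theorem 3

We may clip the estimate $g$ to $[0,\gamma]$. Fix $\varepsilon\in(0,1/4)$, and use the set model with $\lambda=\varepsilon\sigma/4$. For $\theta\in[(1-2\varepsilon)\gamma,(1-\varepsilon)\gamma]$ we have $|p_1-\theta|\le\lambda$ and $p_1\le\gamma-\varepsilon\gamma/2$. So for large $N$, throughout this interval,

$$
\mathbb E_\theta(g-\theta)^2\le(1+\varepsilon)^2\sigma^2.
$$

This bounds both the variance and the squared bias. By the mean value theorem, at some $\theta$ in the interval,

$$
\frac d{d\theta}\mathbb E_\theta g\ge1-\frac{2(1+\varepsilon)\sigma}{\varepsilon\gamma}=1-o(1).
$$

For every $t\in[2\gamma,1)$, inequality (5) then gives

$$
\Delta_\theta(t)\ge\frac{1-o(1)}{(1+\varepsilon)^2\sigma^2}. \tag{A-8}
$$

Put $r_*=1/(\theta\ln(1/\theta))$, which tends to infinity. We claim that, uniformly in $r\ge0$,

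$$
\frac{(r-1)^2}{1+\theta r}\le(1+o(1))\,r_*D(r). \tag{A-9}
$$

For $r\le r_*$, (1) bounds the left side by $\frac23(r_*+2)D(r)\le r_*D(r)$. For $r>r_*$, the left side is at most $r/\theta$, while

$$
D(r)\ge r(\ln r_*-1)=(1-o(1))\,r\ln(1/\theta).
$$

This proves (A-9).

By (A-8) and (A-9), for every $t\in[2\gamma,1)$,

$$
J(t)\ge(1-o(1))\,\frac{1-2\varepsilon}{(1+\varepsilon)^2}\cdot\frac{\gamma\ln(1/\gamma)}{\sigma^2}.
$$

Integrate over $t$, apply Lemma 1, and let $\varepsilon\to0$. We obtain $B\ge(1-o(1))\,\gamma\log_2(1/\gamma)/\sigma^2$. ∎
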